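# A Short Proof of Consistency for Second-Order Sparse Sufficient Dimension Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Sliced average variance estimation (SAVE) uses conditional covariances to find directions that conditional means can miss. Zeng, Zhang and Hao proposed a two-step convex estimator of a sparse SAVE subspace. They showed that it recovers the active variables, the structural dimension and the subspace in high dimensions. We give a short, self-contained proof of these results. The probabilistic part is one lemma, obtained from Bernstein's inequality. Variable selection then reduces to a linear inequality in one scalar, and subspace estimation follows from the optimality condition of the second step. Several of the original assumptions are not needed. An optional covering argument improves the subspace rate of the same estimator by a factor of $\sqrt{s}$, where $s$ is the number of active variables.

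**Keywords:** Group Lasso; Nuclear Norm; Sliced Average Variance Estimation; Support Recovery.

## 1 Introduction

Sufficient dimension reduction replaces a predictor $X\in\mathbb R^p$ by a few linear combinations that retain its information about a response $Y$. Sliced inverse regression (SIR; Li, 1991) finds such combinations from conditional means, and SAVE (Cook and Weisberg, 1991) finds them from conditional covariances. With $H$ slices, the matrix behind SIR has $H$ columns, while the matrix behind SAVE has $pH$. This makes SAVE the harder method to analyze when $p$ exceeds the sample size $n$.

Sparse first-order methods have been studied by Lin et al. (2019) and Zeng et al. (2024), among others. For second-order methods, Qian et al. (2019) used a penalized minimum discrepancy criterion, and Jin and Luo (2025) selected a few columns of the large matrix. Zeng, Zhang and Hao (n.d.), henceforth ZZH, select variables with a group Lasso and then refit with a nuclear-norm penalty. Their main result, Theorems 2 and 3 of their paper, gives exact variable selection, exact dimension selection and a subspace error of order $\sqrt{s^2\log p/(n\sigma^2)}$. Here $\sigma$ is the smallest nonzero singular value of the target matrix.

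We prove both theorems for the same estimator, with the same sample size requirement and under weaker assumptions. The argument is organized around the residual of the sample estimating equation at the true parameter. Each entry of this residual is of order $\sqrt{\log p/n}$, whatever the value of $s$, and this one bound serves both steps. No result of ZZH is used.

### 1.1 Notation and organization of the paper

For a matrix $T$, we write $\|T\|$, $\|T\|_F$ and $\|T\|_*$ for the spectral, Frobenius and nuclear norms. The largest absolute row sum is $\|T\|_\infty$, and the largest Euclidean norm of a row is $|T|$. The triangle inequality gives

$$|TU|\le\|T\|_\infty|U|. \tag{1}$$

For symmetric $T$ we have $\|T\|\le\|T\|_\infty$, and $\varphi_{\min}(T)$ denotes the smallest eigenvalue. Subscripts select rows and columns, with $*$ selecting all of them, and $\langle T,U\rangle=\operatorname{tr}(T^\top U)$. For $q=1,2$, put $\|\zeta\|_{\psi_q}=\inf\{b>0:\mathrm E\exp(|\zeta/b|^q)\le2\}$. Throughout, $p\ge2$ and

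$$\tau=\sqrt{\log p/n}.$$

Sections 2 and 3 describe the model and the estimator. Section 4 states the main results, numbered as in ZZH. Section 5 gives two complements, and Section 6 concludes. The theorems are proved in Sections S.1–S.4 of the Supplementary Materials, which follow the references.

## 2 Population model and parameterization

Let $\widetilde Y\in\{1,\dots,H\}$ be the class label, or the index of the interval containing $Y$ in a fixed partition. Suppose that $\Sigma=\operatorname{Cov}(X)$ is invertible, and define

$$\Sigma_h=\operatorname{Cov}(X\mid\widetilde Y=h),\qquad \Delta_h=\Sigma_h-\Sigma,\qquad M_h=\Sigma^{-1}\Delta_h.$$

The SAVE subspace is the column space of $(M_1,\dots,M_H)$. Let $d\ge1$ be its dimension and $\beta$ a basis matrix. The active set $\mathcal A$ indexes the nonzero rows of $\beta$, and $s$ is its size. The rows of every $M_h$ therefore vanish outside $\mathcal A$.

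ZZH observed that the columns outside $\mathcal A$ can also be discarded. Put

$$B=(M_{1,\mathcal{AA}},\dots,M_{H,\mathcal{AA}})\in\mathbb R^{s\times sH}.$$

**Theorem 1.** *For every $h$, $M_{h,\mathcal A*}=\Sigma_{\mathcal{AA}}^{-1}\Delta_{h,\mathcal A*}$, and this matrix has the same column space as $M_{h,\mathcal{AA}}$. Hence the SAVE subspace is the column space of $B$, padded with zeros outside $\mathcal A$.*

In particular, $B$ has rank $d$. We write $\sigma$ for its $d$th singular value.

## 3 Sparse SAVE

### 3.1 Variable selection

We observe $n$ independent copies of $(X,\widetilde Y)$, of which $n_h$ fall in slice $h$. Let $\widehat\Sigma$ and $\widehat\Sigma_h$ be the centered sample covariance matrices of the whole sample and of slice $h$, with divisors $n$ and $n_h$. An empty slice is assigned $\widehat\Sigma_h=0$. Put $\widehat\Delta_h=\widehat\Sigma_h-\widehat\Sigma$.

The first step of ZZH computes a minimizer $(\widehat M_1,\dots,\widehat M_H)$, over $G_1,\dots,G_H\in\mathbb R^{p\times p}$, of

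$$\sum_{h=1}^H\Big\{\tfrac12\langle G_h,\widehat\Sigma G_h\rangle-\langle G_h,\widehat\Delta_h\rangle\Big\}+\lambda_1\sum_{i,j=1}^p\Big(\sum_{h=1}^H G_{h,ij}^2\Big)^{1/2}. \tag{2}$$

The selected set $\widehat{\mathcal A}$ contains those $i$ for which some $\widehat M_h$ has a nonzero $i$th row.

### 3.2 Subspace estimation

Write $\widehat\Delta^{\mathcal I}=(\widehat\Delta_{1,\mathcal{II}},\dots,\widehat\Delta_{H,\mathcal{II}})$ for an index set $\mathcal I$. The second step computes a minimizer $\widehat B$ of

$$\tfrac12\langle G,\widehat\Sigma_{\widehat{\mathcal A}\widehat{\mathcal A}}G\rangle-\langle G,\widehat\Delta^{\widehat{\mathcal A}}\rangle+\lambda_2\|G\|_*. \tag{3}$$

The estimated dimension $\widehat d$ is the number of singular values of $\widehat B$ that are at least $\delta$, capped at $d_{\max}$. We take $d_{\max}\ge d$, without which $\widehat d=d$ is impossible. The columns of $\widehat\beta$ are the leading $\widehat d$ left singular vectors of $\widehat B$, padded with zeros outside $\widehat{\mathcal A}$. With $P_\beta$ the orthogonal projection onto the span of $\beta$, the loss is

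$$D(\widehat\beta,\beta)=\|P_{\widehat\beta}-P_\beta\|_F/\sqrt{2d}.$$

### 3.3 Comparison with existing literature

Problem (2) separates into $p$ problems of the form studied by Mai et al. (2019) for discriminant analysis. Their theory, like that of ZZH, assumes a bound on $\|\Sigma_{\mathcal A^c\mathcal A}\|_\infty$ and uses a penalty of order at least $s\tau$. A common route to such results is to compare $\widehat\Sigma_{\mathcal{AA}}^{-1}$, $\widehat\Sigma_{\mathcal A^c\mathcal A}\widehat\Sigma_{\mathcal{AA}}^{-1}$ and the linear term with their population versions, and then to expand the products.

Three choices let us avoid that work.

1. We bound the residual $\widehat\Delta_h-\widehat\Sigma M_h$ directly. A column of $M_h$ is a deterministic vector of bounded length, so it is as easy to handle as a coordinate vector.
2. We write each bilinear form in $\widehat\Sigma_h$ as a smooth function of four sample means. Random slice sizes and estimated slice means then need no separate lemmas.
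3. In the first step we keep the population matrix $\Sigma$ in the optimality condition. All sampling error goes into a remainder, whose size satisfies a linear inequality.

The underlying tools are known. Solving on the true support and then checking optimality is the primal-dual witness method of Wainwright (2009), used for group penalties by Obozinski et al. (2011) and in general form by Lee et al. (2015). The split into a population Hessian and a remainder appears in Ravikumar et al. (2011). Measuring noise by the gradient at the truth is standard (Negahban et al., 2012), and Gaynanova and Kolar (2015) showed the benefit of treating the sample quantities jointly in discriminant analysis. Our singular vector bound is an elementary case of the argument of Wedin (1972). Our contribution is to combine these ideas into a short proof for sparse SAVE.

The only earlier proof we know of is in the supplement of ZZH, which was not available to us. Our comparisons rest on the statements, assumptions and proof outline in their main text.

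## 4 Theoretical properties

We use the following conditions, in which $K,\theta,a>0$ and $\alpha\in(0,1]$ are fixed.

**(C1)** $\mathrm EX=0$, and $\|u^\top X\|_{\psi_2}\le K$ for every unit vector $u$.

**(C2)** $\|\Sigma_{\mathcal A^c\mathcal A}\Sigma_{\mathcal{AA}}^{-1}\|_\infty\le1-\alpha$.

**(C3)** $\|\Sigma_{\mathcal{AA}}^{-1}\|_\infty\le\theta$.

**(C4)** $\Pr(\widetilde Y=h)\ge a$ for every $h$. In particular, $H\le1/a$.

**(C5)** $\max_j\big(\sum_hM_{h,ij}^2\big)^{1/2}>cs\tau$ for every $i\in\mathcal A$.

Conditions (C2), (C4) and (C5) are Assumptions (A2), (A4) and (A5) of ZZH. Conditions (C1) and (C3) are parts of their (A1) and (A3). We omit their eigenvalue bounds on $\Sigma$ and $\operatorname{Cov}\{XI(\widetilde Y=h)\}$, and their bounds on $\Sigma_{\mathcal A^c\mathcal A}$ and $\Delta_{h,\mathcal A*}$.

**Theorem 2 (Variable selection consistency).** *Under (C1)–(C4), there are $c_1,\kappa_1>0$, depending only on $K,\alpha,\theta,a$, with the following property. If $n\ge c_1s^2\log p$, there is an event $\Omega$ of probability at least $1-16(H+1)/p$ on which, for all $\kappa_2>0$ and $\kappa_1\tau\le\lambda_1\le\kappa_2s\tau$, problem (2) has a unique minimizer and*

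*(i) $\widehat{\mathcal A}\subseteq\mathcal A$;*

*(ii) $\max_{i,j}\big\{\sum_h(\widehat M_{h,ij}-M_{h,ij})^2\big\}^{1/2}\le2\theta\lambda_1\le2\theta\kappa_2\sqrt{s^2\log p/n}$;*

*(iii) $\widehat{\mathcal A}=\mathcal A$, provided that (C5) holds with $c\ge2\theta\kappa_2$.*

For any $\kappa_2\ge\kappa_1$, the range of $\lambda_1$ contains the range $[\kappa_1s\tau,\kappa_2s\tau]$ of ZZH. The second step needs one more condition, which is their (A7).

**(C6)** $\sigma>2c's\tau$.

**Theorem 3 (Subspace estimation consistency).** *Assume the conditions of Theorem 2(iii). Fix $\kappa_3>0$, suppose that (C6) holds with $c'\ge2\theta(\kappa_1+\kappa_3)$, and take $0\le\lambda_2\le\kappa_3s\tau$ and $\delta=\sigma/2$. On the same event $\Omega$,*

*(i) $\widehat d=d$;*

*(ii) $D(\widehat\beta,\beta)\le4\theta(\kappa_1+\kappa_3)\sqrt{s^2\log p/(n\sigma^2)}$.*

The range of $\lambda_2$ contains the range $(0,\kappa_3\sqrt s\,\tau]$ of ZZH. Their Assumption (A6), which bounds the absolute column sums of $\Delta_{h,\mathcal{AA}}$, is not needed, and $d$ may diverge. ZZH leave the signal constants $c$ and $c'$ unspecified. We have given sufficient sizes for them, and Section 5.2 shows that the requirement on $c'$ can be removed while some requirement on $c$ is unavoidable.

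## 5 Extensions

The proofs of Theorems 2 and 3 do not use this section.

### 5.1 A faster rate

The proof of Theorem 3 bounds a spectral norm by a Frobenius norm. A covering argument at that point gives more.

**Proposition 1.** *Assume the conditions of Theorem 2(iii), and take $\lambda_2\ge0$ and $\delta=\sigma/2$. There is a constant $L'$, depending only on $K,\theta,a$, such that the following holds for every $0<b\le1$. Put*

$$\rho_b=2\theta\Big\{\lambda_2+L'\sqrt{(s+b\log p)/n}\Big\}.$$

*If $\sigma>2\rho_b$, then $\widehat d=d$ and $D(\widehat\beta,\beta)\le2\rho_b/\sigma$ with probability at least $1-32(H+1)p^{-b}$.*

With $b=1$ and the tuning $\lambda_2\le\kappa_3\sqrt s\,\tau$ of ZZH, the error is of order $\sqrt{s\log p/(n\sigma^2)}$. This matches the dependence on $s$, $p$ and $n$ that they quote for sparse SIR, although we still require $n\ge c_1s^2\log p$.

### 5.2 The signal constants

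*Any fixed $c'>0$ suffices.* If $\lambda_2\le\kappa_3s\tau$, then

$$\rho_b/(s\tau)\le2\theta\big\{\kappa_3+L'\sqrt{b+1/\log p}\big\}.$$

Choose $\kappa_3$ and $b$ small and $p_0$ large, so that the right side is at most $c'$ for $p\ge p_0$. Under (C6), Proposition 1 then gives $\widehat d=d$ and $D(\widehat\beta,\beta)\le2c's\tau/\sigma$ with probability at least $1-Cp^{-b}$. Taking $C\ge p_0^b$ covers $p<p_0$ as well. This is the form of probability bound stated by ZZH.

*Any fixed $c>0$ suffices when $s\ge4\theta\kappa_1/c$.* Take $\kappa_2=c/(2\theta)$. The interval $[\kappa_2s\tau/2,\kappa_2s\tau]$ then lies in the range allowed by Theorem 2.

*For bounded $s$, the constant $c$ cannot be arbitrary.* Let $\tau\le1/2$, let $Y$ be uniform on $\{1,2\}$, and for an unknown $k\in\{1,\dots,p\}$ let

$$X\mid Y=h\ \sim\ N\big(0,\ I_p+(-1)^h\tau e_ke_k^\top\big),$$

where $e_k$ is the $k$th coordinate vector. Then $\Sigma=I_p$ and $\mathcal A=\{k\}$. Assumptions (A1)–(A4) of ZZH hold with absolute constants, and (A5) holds with $c=1$. Relative to the model in which $X\sim N(0,I_p)$ is independent of $Y$, the sample has Kullback–Leibler divergence

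$$-\tfrac n4\log(1-\tau^2)\le\tfrac13\log p.$$

For uniformly distributed $k$, this also bounds the mutual information $J$ between $k$ and the sample. By Fano's inequality (Cover and Thomas, 2006, Section 2.10), any procedure identifies $k$ with probability at most $(J+\log2)/\log p\le1/3+\log2/\log p$. Thus (A5) must be read with a sufficiently large constant, as we have done.

## 6 Discussion

The consistency of sparse SAVE depends on the data only through two entrywise bounds, one on the sample covariance and one on the residual at the true parameter. The large number of columns affects only a union bound, and by Proposition 1 it does not force a slower subspace rate. We have not tried to weaken the requirement $n\ge c_1s^2\log p$. We also do not treat ZZH's extensions to directional regression and quadratic discriminant analysis.

## References

Cook, R. D. and Weisberg, S. (1991). Discussion of "Sliced inverse regression for dimension reduction". *Journal of the American Statistical Association*, 86:328–332.

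Cover, T. M. and Thomas, J. A. (2006). *Elements of Information Theory*, 2nd edition. Wiley.

Gaynanova, I. and Kolar, M. (2015). Optimal variable selection in multi-group sparse discriminant analysis. *Electronic Journal of Statistics*, 9:2007–2034.

Jin, Y. and Luo, W. (2025). A unified generalization of the inverse regression methods via column selection. *Journal of the Royal Statistical Society Series B*, qkaf038.

Lee, J. D., Sun, Y., and Taylor, J. E. (2015). On model selection consistency of regularized M-estimators. *Electronic Journal of Statistics*, 9:608–642.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *Journal of the American Statistical Association*, 86:316–327.

Lin, Q., Zhao, Z., and Liu, J. S. (2019). Sparse sliced inverse regression via Lasso. *Journal of the American Statistical Association*, 114:1726–1739.

Mai, Q., Yang, Y., and Zou, H. (2019). Multiclass sparse discriminant analysis. *Statistica Sinica*, 29:97–111.

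Negahban, S. N., Ravikumar, P., Wainwright, M. J., and Yu, B. (2012). A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statistical Science*, 27:538–557.

Obozinski, G., Wainwright, M. J., and Jordan, M. I. (2011). Support union recovery in high-dimensional multivariate regression. *The Annals of Statistics*, 39:1–47.

Qian, W., Ding, S., and Cook, R. D. (2019). Sparse minimum discrepancy approach to sufficient dimension reduction with simultaneous variable selection in ultrahigh dimension. *Journal of the American Statistical Association*, 114:1277–1290.

Ravikumar, P., Wainwright, M. J., Raskutti, G., and Yu, B. (2011). High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electronic Journal of Statistics*, 5:935–980.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

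Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory*, 55:2183–2202.

Wedin, P.-Å. (1972). Perturbation bounds in connection with singular value decomposition. *BIT*, 12:99–111.

Zeng, J., Mai, Q., and Zhang, X. (2024). Subspace estimation with automatic dimension and variable selection in sufficient dimension reduction. *Journal of the American Statistical Association*, 119:343–355.

Zeng, J., Zhang, X., and Hao, N. (n.d.). Second-order sparse sufficient dimension reduction with applications to quadratic discriminant analysis. Manuscript.

## Supplementary Materials

Besides the subgradient condition for a convex minimum, Sections S.1–S.4 use two standard facts.

* **Bernstein's inequality** (Vershynin, 2018, Section 2.8). There is an absolute constant $C_0$ such that the mean $\bar\zeta$ of $n$ independent copies of $\zeta$ satisfies $\Pr\big(|\bar\zeta-\mathrm E\zeta|>C_0\|\zeta\|_{\psi_1}\sqrt{t/n}\big)\le2e^{-t}$ for $0<t\le n$.
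* **Weyl's inequality.** The $k$th singular values of two matrices $T,T'$ of the same size differ by at most $\|T-T'\|$.

### S.1 Proof of Theorem 1

The rows of $M_h$ vanish outside $\mathcal A$, so $\Delta_h=\Sigma_{*\mathcal A}M_{h,\mathcal A*}$. Taking the rows in $\mathcal A$ gives the stated formula. Taking the columns in $\mathcal A$ then gives $\Delta_{h,*\mathcal A}=\Sigma_{*\mathcal A}\Sigma_{\mathcal{AA}}^{-1}\Delta_{h,\mathcal{AA}}$. Transpose this identity, using the symmetry of $\Delta_h$, and multiply on the left by $\Sigma_{\mathcal{AA}}^{-1}$:

$$M_{h,\mathcal A*}=M_{h,\mathcal{AA}}\Sigma_{\mathcal{AA}}^{-1}\Sigma_{\mathcal A*}.$$

Hence every column of $M_{h,\mathcal A*}$ lies in the column space of its submatrix $M_{h,\mathcal{AA}}$. ∎

### S.2 Concentration

Define the covariance error and the residuals by

$$Z=\widehat\Sigma-\Sigma,\qquad W_h=\widehat\Delta_h-\widehat\Sigma M_h=(\widehat\Sigma_h-\Sigma_h)-Z(I_p+M_h). \tag{S.1}$$

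**Lemma S.1.** *Under (C1), (C3) and (C4), there are $L,c_0>0$, depending only on $K,\theta,a$, such that for each $T\in\{Z,W_1,\dots,W_H\}$, all deterministic unit vectors $u,v$, and $0<t\le c_0n$,*

$$\Pr\big(|u^\top Tv|>L\sqrt{t/n}\big)\le16e^{-t}.$$

*Proof.* Fix $h$, and put

$$\xi=I(\widetilde Y=h)\,\big(1,\ u^\top X,\ v^\top X,\ (u^\top X)(v^\top X)\big),\qquad g(w,x,y,z)=\frac zw-\frac{xy}{w^2}.$$

Then $u^\top\Sigma_hv=g(\mathrm E\xi)$, and $u^\top\widehat\Sigma_hv=g(\bar\xi)$ when $n_h>0$. Each coordinate of $\xi$ is at most $1+\{(u^\top X)^2+(v^\top X)^2\}/2$ in absolute value. By (C1), its $\psi_1$-norm and its absolute mean are therefore at most $K_1=2+K^2$.

By Bernstein's inequality, with probability at least $1-8e^{-t}$, all four coordinates of $\bar\xi-\mathrm E\xi$ are at most $C_0K_1\sqrt{t/n}$ in absolute value. Choose $c_0\le1$ so that this bound is at most $a/2$. Both $\bar\xi$ and $\mathrm E\xi$ then lie in the box $[a/2,1]\times[-K_1-1,K_1+1]^3$, on which $g$ is Lipschitz. Hence

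$$|u^\top(\widehat\Sigma_h-\Sigma_h)v|\le L_0\sqrt{t/n},$$

with $L_0$ depending only on $K$ and $a$. Dropping the indicator proves the same statement for $Z$.

Next, $\|\Sigma\|\le K^2$ and $0\preceq\Sigma_h\preceq\mathrm E(XX^\top\mid\widetilde Y=h)\preceq\Sigma/a$. Theorem 1 thus gives $\|M_h\|\le\theta\|\Delta_h\|\le\theta K^2/a$. Apply the bounds just proved to the two terms of $W_h$ in (S.1), using the deterministic vector $(I_p+M_h)v$ in the second. The lemma follows with $L=L_0(2+\theta K^2/a)$. ∎

Set

$$\kappa_1=\frac{5L\sqrt{3/a}}{\alpha},\qquad c_1=\max\{9/c_0,\ \theta^2\kappa_1^2\},\qquad \varepsilon=\frac{\alpha\kappa_1\tau}{5}.$$

Let $\Omega$ be the event that

$$|Z_{ij}|\le\varepsilon\quad\text{and}\quad\sum_hW_{h,ij}^2\le\varepsilon^2\qquad\text{for all }i,j. \tag{S.2}$$

Suppose $n\ge c_1s^2\log p$. Apply the lemma to coordinate vectors with $t=3\log p$, for which $L\sqrt{t/n}=\sqrt a\,\varepsilon\le\varepsilon/\sqrt H$. A union bound over $(H+1)p^2$ entries gives $\Pr(\Omega)\ge1-16(H+1)/p$.

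From now on we work on $\Omega$. Since $\lambda_1\ge\kappa_1\tau$ and $\theta\kappa_1s\tau\le1$,

$$\varepsilon\le\frac{\alpha\lambda_1}5,\qquad \theta s\varepsilon\le\frac\alpha5,\qquad \varphi_{\min}(\widehat\Sigma_{\mathcal{AA}})\ge\frac1\theta-s\varepsilon\ge\frac1{2\theta}. \tag{S.3}$$

### S.3 Proof of Theorem 2

Problem (2) separates over the column index $j$. Fix $j$, and let $M,Q,W\in\mathbb R^{p\times H}$ collect the $j$th columns of the matrices $M_h$, $\widehat\Delta_h$ and $W_h$, respectively. Thus $W=Q-\widehat\Sigma M$ and $|W|\le\varepsilon$. The $j$th problem is to minimize

$$F(G)=\tfrac12\langle G,\widehat\Sigma G\rangle-\langle G,Q\rangle+\lambda_1\sum_i\|G_{i*}\|_2.$$

Let $\widetilde G$ minimize $F$ among matrices whose rows vanish outside $\mathcal A$. It exists by (S.3). Put $U=\widetilde G-M$, whose rows also vanish outside $\mathcal A$. Write the gradient of the quadratic part of $F$ at $\widetilde G$ as

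$$\Gamma=\widehat\Sigma\widetilde G-Q=\Sigma U+R,\qquad R=ZU-W,\qquad r=|R|.$$

For $i\in\mathcal A$, optimality says that $-\Gamma_{i*}$ is a subgradient of $\lambda_1\|\cdot\|_2$ at $\widetilde G_{i*}$, so its length is at most $\lambda_1$. Therefore $|\Sigma_{\mathcal{AA}}U_{\mathcal A*}|\le\lambda_1+r$. By (1), (C3) and (C2),

$$|U|\le\theta(\lambda_1+r),\qquad |\Sigma_{\mathcal A^c\mathcal A}U_{\mathcal A*}|\le(1-\alpha)(\lambda_1+r). \tag{S.4}$$

Since $U$ has at most $s$ nonzero rows, (S.2)–(S.4) give

$$r\le s\varepsilon|U|+\varepsilon\le\frac\alpha5(2\lambda_1+r).$$

As $\alpha\le1$, it follows that $r\le\alpha\lambda_1/2$. Substituting in (S.4),

$$|U|\le2\theta\lambda_1,\qquad |\Gamma_{\mathcal A^c*}|\le(1-\alpha)(\lambda_1+r)+r\le(1-\alpha^2/2)\lambda_1. \tag{S.5}$$

For any $V$, expand the quadratic part of $F$ and use the subgradient inequality on the rows in $\mathcal A$. This gives

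$$F(\widetilde G+V)-F(\widetilde G)\ge\tfrac12\langle V,\widehat\Sigma V\rangle+\sum_{i\notin\mathcal A}\big(\lambda_1-\|\Gamma_{i*}\|_2\big)\|V_{i*}\|_2.$$

Both terms are nonnegative. If $V_{\mathcal A^c*}\ne0$, the second is positive by (S.5). If $V_{\mathcal A^c*}=0$ and $V\ne0$, the first is positive by (S.3). Hence $\widetilde G$ is the unique unrestricted minimizer of $F$.

This holds for every $j$, which proves uniqueness and (i). The first bound in (S.5) is (ii). Finally, under (C5), each $i\in\mathcal A$ has some $j$ with $(\sum_hM_{h,ij}^2)^{1/2}>cs\tau\ge2\theta\lambda_1$. By (ii), the corresponding estimated entries cannot all vanish, which proves (iii). ∎

### S.4 Proof of Theorem 3

By Theorem 2, $\widehat{\mathcal A}=\mathcal A$, and by (S.3), problem (3) has a unique minimizer. Put

$$W^{\mathcal A}=(W_{1,\mathcal{AA}},\dots,W_{H,\mathcal{AA}})=\widehat\Delta^{\mathcal A}-\widehat\Sigma_{\mathcal{AA}}B.$$

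Subgradients of the nuclear norm have spectral norm at most one. Optimality in (3) therefore gives $\|\widehat\Sigma_{\mathcal{AA}}(\widehat B-B)-W^{\mathcal A}\|\le\lambda_2$, and so, by (S.3),

$$\rho:=\|\widehat B-B\|\le2\theta\big(\|W^{\mathcal A}\|+\lambda_2\big). \tag{S.6}$$

By (S.2), $\|W^{\mathcal A}\|\le\|W^{\mathcal A}\|_F\le s\varepsilon\le\kappa_1s\tau$. Together with (C6), this yields

$$\rho\le2\theta(\kappa_1+\kappa_3)s\tau<\sigma/2. \tag{S.7}$$

Since $B$ has rank $d$ and $\rho<\sigma/2$, Weyl's inequality places the first $d$ singular values of $\widehat B$ above $\sigma/2$ and all others below it. Hence $\widehat d=d$.

Let $P$ project $\mathbb R^s$ onto the column space of $B$. For $k\le d$, write the $k$th singular triple of $\widehat B$ as $\widehat Bv_k=\widehat\sigma_k\widehat\eta_k$. Since $(I_s-P)B=0$,

$$\|(I_s-P)\widehat\eta_k\|_2=\frac{\|(I_s-P)(\widehat B-B)v_k\|_2}{\widehat\sigma_k}\le\frac{2\rho}\sigma.$$

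By Theorem 1, $P_\beta$ is $P$ padded with zeros. Therefore

$$D(\widehat\beta,\beta)^2=1-\frac{\operatorname{tr}(P_\beta P_{\widehat\beta})}d=\frac1d\sum_{k=1}^d\|(I_s-P)\widehat\eta_k\|_2^2\le\Big(\frac{2\rho}\sigma\Big)^2,$$

and (S.7) gives (ii). ∎

### S.5 Proof of Proposition 1

The unit sphere of $\mathbb R^s$ has a $1/4$-net $\mathcal N$ with at most $9^s$ points, and every $s\times s$ matrix satisfies $\|T\|\le2\max_{u,v\in\mathcal N}|u^\top Tv|$ (Vershynin, 2018, Sections 4.2 and 4.4).

Apply Lemma S.1 to each $W_h$ and all $u,v\in\mathcal N$, padded with zeros outside $\mathcal A$. Take $t=5s+b\log p$, which is allowed because $t\le9s^2\log p\le c_0n$. Outside an event of probability at most $16H\,81^se^{-t}\le16Hp^{-b}$,

$$\|W^{\mathcal A}\|\le\sqrt H\max_h\|W_{h,\mathcal{AA}}\|\le2L\sqrt{Ht/n}\le L'\sqrt{(s+b\log p)/n},$$

where $L'=2L\sqrt{5/a}$. When this bound and $\Omega$ both hold, (S.6) gives $\rho\le\rho_b<\sigma/2$. The last two paragraphs of Section S.4 then give $\widehat d=d$ and $D(\widehat\beta,\beta)\le2\rho_b/\sigma$. ∎
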